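\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}^d}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Alg}{\mathsf{Alg}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\uh}{\widehat{u}}
\newcommand{\xs}{x_\star}
\newcommand{\op}{\mathrm{op}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Proj}{\mathsf{Proj}}

\title{On the Universality of Gradient Query Lower Bounds\\ for Wigner Quadratics}
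\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simchowitz proved that randomized algorithms need $\Omega(\sqrt\kappa)$ gradient queries to minimize a quadratic of condition number $\kappa$ whose Hessian is a shifted, deformed Gaussian Wigner matrix. His proof, like later lower bounds for this problem, depends on rotational invariance. We ask whether the instance remains hard when its entries are not Gaussian. For discrete entries it does not, since two queries determine the Hessian. We show that it does for every sub-Gaussian entry density whose logarithm is concave or semiconvex. In polynomial dimension, no randomized algorithm making $T$ exact real queries improves, by more than a vanishing amount, on the best point in the Krylov space of degree $T$. Without the deformation, the optimal relative error is $\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{T+1}+o(1)$ for all these laws.

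For estimating the planted vector, with a semiconvex log-density, universality persists for linearly many queries: exceeding the optimal overlap of the \emph{Gaussian} model requires $\Omega(d)$ queries in dimension $d$. Hence, for each non-Gaussian law in this class, there is a range of signal strengths in which PCA finds the plant after an entrywise transformation, while every matrix-vector algorithm needs $\Omega(d)$ products. The proofs compare laws of adaptive transcripts, using the Brascamp--Lieb inequality and a coupling of additive spikes with exponential tilts.
\end{abstract}

\section{Introduction}

Consider minimizing $f_{A,b}(x)=\frac12x^\top Ax-\langle b,x\rangle$ when $b$ is given and $A\succ0$ is accessible only through gradients, or equivalently through products $v\mapsto Av$. Simchowitz~\cite{Sim} proved an $\Omega(\sqrt{\mathrm{cond}(A)})$ lower bound against randomized algorithms using the instance
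\begin{equation}\label{eq:instance}
M=W+\lambda uu^\top,\qquad A=\gamma I-M,\qquad b=\sqrt{\tau_0}\,u+z .
\end{equation}
Here $u,z\sim\cN(0,I/d)$, and $W$ is drawn from the Gaussian Orthogonal Ensemble (GOE). He interpreted the result as evidence that typical quadratics are as hard as adversarial ones. His argument uses two properties of Gaussian noise.
\begin{itemize}
\item \textbf{Conditioning:} after any sequence of adaptive queries, the unexplored block of $W$ is again a GOE matrix.
\item \textbf{Overlap:} even an observer of the whole pair $(M,b)$ cannot correlate with the plant $u$ beyond a value $q_\star$ given by the replica-symmetric formula~\cite{LM}.
\end{itemize}
The limiting spectrum of~\eqref{eq:instance} is the same for all Wigner matrices with light tails. So it is natural to ask whether \emph{the query complexity of~\eqref{eq:instance} is also universal}.

There are reasons for doubt, because neither property above is universal. A query returns exact real numbers. If $W$ has $\pm1$ entries, up to scaling, one generic product $Wv$ encodes the whole matrix. If the entries have a smooth non-Gaussian density, conditioning on the answers produces a product measure restricted to an adaptively chosen affine subspace. Moreover, an observer of $M$ can then exceed the overlap $q_\star$~\cite{LKZ,PWBM}.

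We show that the query complexity is nevertheless universal over a broad class of densities. For minimization, the output of any algorithm is close to a Krylov vector plus a vector that is orthogonal to everything relevant. For estimation, the additional information in non-Gaussian noise is out of reach until the number of queries is proportional to the dimension.

\subsection{Proof Ideas and Organization}

The transcript of an adaptive algorithm has the same likelihood as it would have if the realized queries had been fixed in advance. We can therefore compare two ensembles through \emph{pointwise} bounds on marginal densities, uniform in the query subspace. After an exponential tilt, the Brascamp--Lieb inequality bounds such a marginal by $e^{o(d)}$ times its Gaussian counterpart, provided that the queries and answers are delocalized. They can be localized on only $o(d)$ rows. We leave those rows non-Gaussian and sum over their possible locations, which costs another factor $e^{o(d)}$.

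Such factors are too large for a comparison in total variation. They suffice here because Gaussian lower bounds hold with overwhelming probability, a feature emphasized in~\cite{Sim}. By appending a few queries, we make success a function of the transcript, and the Gaussian bound transfers.

For linearly many queries we use a different comparison. Adding $\lambda uu^\top$ to $W$ and exponentially tilting $W$ in that direction are very different experiments for an observer of all the entries. However, the two can nearly be coupled so that they differ by $O(d^{-1/2})$ in operator norm. Each query then gains only a bounded amount of information about which experiment is running. In the tilted experiment, the posterior of $u$ has the Gaussian form up to $e^{o(d)}$.

\textbf{Organization:} Section~\ref{sec:main} states the results and discusses earlier work. Section~\ref{sec:roadmap} derives them from three propositions, which are proved in Sections~\ref{sec:compare}, \ref{sec:coords} and~\ref{sec:plant}. The appendices contain a one-dimensional lemma and the algorithms that delimit our lower bounds.

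\subsection{Notation}

We give the space $\Sym$ of symmetric matrices the inner product $\langle B,B'\rangle=\frac12\operatorname{tr}(BB')$ and the norm $|B|$ that it induces. The matrices $e_ie_j^\top+e_je_i^\top$ ($i<j$) and $\sqrt2e_ie_i^\top$ form an orthonormal basis $(E_e)$, indexed by pairs $e=\{i,j\}$. We call $B_e=\langle B,E_e\rangle$ the \emph{coordinates} of $B$. If $G$ is standard Gaussian in $\Sym$, then $G/\sqrt d$ is a GOE matrix with limiting spectrum $[-2,2]$.

The Chebyshev polynomials are $U_{-1}=0$, $U_0=1$ and $U_{j+1}(x)=xU_j(x)-U_{j-1}(x)$. They satisfy
\begin{gather}
|U_j(x)|\le(j+1)e^{j\sqrt t}\ \text{ for }|x|\le2+t,\qquad
\frac1{s+s^{-1}-x}=\sum_{j\ge0}s^{j+1}U_j(x),\label{eq:cheb}\\
U_j(B')-U_j(B)=\sum_{k<j}U_k(B)(B'-B)U_{j-1-k}(B').\label{eq:duhamel}
\end{gather}
The letter $C$ and the $O(\cdot)$ notation hide constants that depend only on the parameter $K$ below, unless stated otherwise. The dimension is always assumed to be sufficiently large.

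\section{Main Results}\label{sec:main}

We use the query model of~\cite{Sim}.

\begin{defn}[Query Algorithm]
A \emph{$T$-query algorithm} $\Alg$ receives $b$ and an independent random seed. It adaptively chooses $v_1,\dots,v_T\in\R^d$, observes each $Av_i$ exactly, and outputs a vector. Its choices are arbitrary measurable functions of what it has seen. It knows the distribution of the instance.
\end{defn}

\begin{defn}[Wigner Instance]
Let $\mu$ be a density on $\R$ with mean $0$, variance $1$ and $\int e^{x^2/K}\mu(x)\,dx\le2$. Let $X\in\Sym$ have i.i.d.\ coordinates with density $\mu$, let $W=X/\sqrt d$, and let $u,z\sim\cN(0,I/d)$, all independent. Define $(M,A,b)$ by~\eqref{eq:instance}, where $\lambda,\tau_0,\gamma\in[0,K]$ and
\[
\gamma=s+s^{-1},\qquad 0<s<1/\Lambda,\qquad \Lambda:=\max\{1,\lambda\}.
\]
Put $\xs=A^{-1}b$ and $\cK_T=\spn\{b,Ab,\dots,A^Tb\}$.
\end{defn}

The condition on $s$ says that $\gamma$ exceeds the limit of $\lambda_{\max}(M)$. We call a positive density $\varphi$ on a Euclidean space \emph{$L$-regular} if $\log\varphi(x)+L|x|^2/2$ is convex. For example, the convolution of any law with $\cN(0,1/L)$ is $L$-regular.

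\begin{thm}[Main Theorem: Krylov Methods Are Universally Optimal]\label{thm:quad}
There is a universal $c>0$ such that the following holds for $d\ge d_0(K)$. Suppose that $\mu$ is log-concave or $d^c$-regular, and that
\[
\max\{T+1,\ \Lambda^T,\ (1-\Lambda s)^{-1}\}\le d^c .
\]
Then for every $T$-query algorithm with output $\xh$, with probability at least $1-1/d$, we have $A\succ0$,
\[
f_{A,b}(\xh)\ \ge\ \min_{x\in\cK_T}f_{A,b}(x)-d^{-c},
\]
and
\[
\frac{\|\xh-\xs\|}{\|\xs\|}\ \ge\ \min_{x\in\cK_T}\frac{\|x-\xs\|}{\|\xs\|}-d^{-c}\ \ge\ s^{T+1}-2d^{-c}.
\]
\end{thm}

\begin{rem}[Sharpness]
The space $\cK_T$ is known after $T$ queries, and conjugate gradient minimizes $f_{A,b}$ over it with one more. When $\lambda=0$, the condition number tends to $\kappa=\frac{\gamma+2}{\gamma-2}$, so $s=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. By Lemma~\ref{lem:xstar}, the $T$-query output $\sum_{j\le T}s^{j+1}U_j(W)b$ then has relative error $s^{T+1}+o(1)$.
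\end{rem}

\begin{rem}[The parameters of~\cite{Sim}]
Take $\lambda\in(1,2]$, $\tau_0=(\lambda-1)^2$ and $\gamma=2(\lambda+\lambda^{-1})-2$. The limiting condition number is $\kappa=2(\lambda^2+1)/(\lambda-1)^2$, and
\[
\log(1/s)\le\sqrt{\gamma-2}\le\sqrt{10/\kappa},\qquad 1-\lambda s\ge(\lambda-1)/5,\qquad \lambda^T\le s^{-T}.
\]
Hence relative error below $\epsilon$ requires $\sqrt{\kappa/10}\,\log\frac1{2\epsilon}-1$ queries once $d\ge\mathrm{poly}(\kappa/\epsilon)$. This holds, for instance, when the entries are uniform on an interval, or are random signs perturbed by Gaussian noise of variance $d^{-c}$.
\end{rem}

Theorem~\ref{thm:quad} follows from a statement that does not mention the objective.

\begin{thm}[Structure of the Output]\label{thm:structure}
Under the same hypotheses, let $m=\lfloor d^{2c}\rfloor$ and $\cT=\spn\{M^ju,M^jb:0\le j\le m\}$. With probability at least $1-1/d$,
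\[
\operatorname{dist}(\Proj_{\cT}\,\xh,\ \cK_T)\le d^{-1/500}\|\xh\| .
\]
\end{thm}

We turn to the plant. Let $q_\star=q_\star(\lambda,\tau_0)$ be the largest solution of
\[
q=1-\frac1{1+\tau_0+\lambda^2q}.
\]
This is the replica-symmetric overlap for Gaussian noise, which is used in~\cite{Sim} to bound the quantity $\mathtt{ovlap}$. In particular, $q_\star(\lambda,0)=\max\{0,1-\lambda^{-2}\}$.

\begin{thm}[Main Theorem: Exceeding the Gaussian Overlap Takes $\Omega(d)$ Queries]\label{thm:plant}
Fix $\lambda>0$, $\tau_0\ge0$, and a density $\mu$ as above that is $L$-regular for some $L$. For every $\epsilon>0$ there is $c_\epsilon>0$ such that, uniformly over algorithms with at most $c_\epsilon d$ queries and unit output $\uh$,
\[
\Pr\big[\langle\uh,u\rangle^2>q_\star+\epsilon\big]\to0\qquad(d\to\infty).
\]
If $\tau_0>0$, then moreover $\Pr[|\langle\uh,u-\bar u\rangle|>\epsilon]\to0$, where
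\[
\bar u=\sqrt{\tau_0}\,B^{-1}b,\qquad B=(1+\tau_0+\lambda^2)I-\lambda M .
\]
\end{thm}

The second assertion reverses the reduction of~\cite{Sim}, which uses minimization to estimate $u$. With $o(d)$ queries, the \emph{only} way to correlate with $u$ is to correlate with the minimizer of~\eqref{eq:instance} for one particular shift. Combining Theorem~\ref{thm:plant} with the transformed PCA of~\cite{LKZ,PWBM} gives a separation. Write $J=\int(\mu')^2/\mu$ for the Fisher information, which exceeds $1$ unless $\mu$ is Gaussian.

\begin{cor}\label{cor:gap}
In Theorem~\ref{thm:plant}, let $\tau_0=0$ and $J^{-1/2}<\lambda\le1$. An overlap bounded away from zero requires $\Omega(d)$ queries. Yet such an overlap is attained by the top eigenvector of an entrywise transformation of $M$.
\end{cor}

\begin{rem}[The hypotheses]\label{rem:need}
Some assumption on the entries is necessary in each theorem. If their law is purely atomic, two queries determine $A$. If it is uniform, Theorem~\ref{thm:quad} applies but Theorem~\ref{thm:plant} fails: for every $\lambda>0$, $O(\sqrt d\log^2d)$ queries give a constant overlap. Both facts are proved in Appendix~\ref{app:upper}. We do not know whether Theorem~\ref{thm:quad} holds for all bounded sub-Gaussian densities, and we have not tried to optimize $c$.
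\end{rem}

\subsection{Related Work}

\textbf{Lower Bounds for Quadratics:} The deterministic bounds are due to Nemirovskii and Yudin~\cite{NY}. Randomized algorithms were treated with deformed GOE matrices in~\cite{SEAR,Sim} and with Wishart matrices in~\cite{BHSW}. Chewi et al.~\cite{Chewi} reduced adaptive algorithms to block Krylov methods for Haar-rotated matrices. Building on this, Derezi\'nski, Epperly and Meyer~\cite{DEM} proved the worst-case bound $\Omega(\sqrt\kappa\log(1/\epsilon))$, and Shamir~\cite{Shamir} gave a short proof. All of these hard distributions are orthogonally invariant. The worst-case rate is therefore not new. Our contribution is to determine the complexity of ensembles without this symmetry. We use the block Krylov reduction on the Gaussian side of our comparison.

\textbf{Universality for Restricted Algorithms:} Paquette and Trogdon~\cite{PT} proved universality of the errors of conjugate gradient and MINRES on sample covariance matrices. Pedregosa and Scieur~\cite{PS} found average-case optimal methods within the Krylov class. The closest lower bound to ours is that of Montanari and Wu~\cite{MW}, which extends~\cite{CMW}. For non-Gaussian Wigner noise and general priors, it covers a constant number of iterations with fixed, coordinatewise, Lipschitz or polynomial updates. We treat only the Gaussian prior of~\eqref{eq:instance}, but we allow arbitrary updates and polynomially or linearly many queries. Their theorem holds for discrete entries, where ours is false, so the restriction on the updates is essential there.

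\textbf{Estimation with Non-Gaussian Noise:} Lesieur, Krzakala and Zdeborov\'a~\cite{LKZ} identified $\lambda\sqrt J$ as the effective signal strength. Perry, Wein, Bandeira and Moitra~\cite{PWBM} proved that PCA is suboptimal and is improved by transforming the entries. Theorem~\ref{thm:plant} shows that every algorithm using $o(d)$ products shares this suboptimality.

\textbf{Marginals of Product Measures:} Bounding a marginal density by Fourier inversion and the Brascamp--Lieb inequality is Ball's method for sections of the cube~\cite{Ball}; see also~\cite{RV}. Shifting a marginal by a position-dependent displacement is the idea behind the Fisher information formula of~\cite{BBN}. Our displacement approximates the Stein kernel of $\mu$. Rank-one tilts of Wigner matrices appear in the study of large deviations~\cite{GH}.

\section{Proof Roadmap}\label{sec:roadmap}

We take $c=1/20000$, so that $m\le d^{0.0001}$.

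\subsection{Reduction to Gaussian Noise}

Consider a deterministic algorithm that queries a random matrix $Z\in\Sym$. For a measurable set $\cE$ of transcripts, let $\Pr_Z(\cE)$ be the probability that the transcript lies in $\cE$. For $H\subseteq[d]$, let $Q_H$ be the projection onto the coordinates \emph{outside} $H$. Let $G,G'$ be standard Gaussians in $\Sym$, independent of each other and of the instance.

\begin{prop}[Comparison]\label{prop:compare}
Let $\mu$ be log-concave or $d^c$-regular, and put $\sigma=d^{-0.015}$. There is a number $\varsigma\in[1,1+d^{-0.01}]$ such that the matrices
\[
Z^H=\varsigma\,(X-Q_HXQ_H+Q_HG'Q_H+\sigma G)
\]
have the following property. For every deterministic algorithm with at most $d^{0.001}$ queries, and every $\cE$,
\[
\Pr_X(\cE)\le e^{d^{0.987}}\sum_{|H|\le d^{0.92}}\Pr_{Z^H}(\cE)+e^{-d/2}.
\]
\end{prop}

The block of $Z^H$ outside $H$ is a multiple of a GOE matrix, and it is independent of the other entries. We use this to locate the output in Chebyshev coordinates. Define $\Gamma:\R^{m+1}\times\R^{m+1}\to\R^d$ by
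\[
\Gamma(\alpha,\beta)=\sum_{j=0}^mU_j(W)(\alpha_ju+\beta_jz).
\]
The range of $\Gamma$ is $\cT$.

\begin{prop}[Chebyshev Coordinates]\label{prop:coords}
Let $\mu$ be as in Proposition~\ref{prop:compare}, let $T<m$, and put $\zeta=d^{-1/400}$. For any $T$-query algorithm with $\|\xh\|\le1$, the following hold with probability at least $1-1/d$.
\begin{enumerate}
\item[(a)] $\|W\|_\op\le2+d^{-1/2}$.
\item[(b)] $\|\Gamma^\top\Gamma-I\|_\op\le\zeta$.
\item[(c)] The vector $(\alpha,\beta)=\Gamma^\top\xh$ satisfies
\[
|\alpha_j|,|\beta_j|\le\zeta\quad(j>T),\qquad
|\alpha_j-\lambda\alpha_{j+1}-\sqrt{\tau_0}\beta_j|\le\zeta\quad(j\le T).
\]
\end{enumerate}
\end{prop}

The relations in (c) are those satisfied by Krylov vectors. To see why, take any vectors $y_0,\dots,y_T$ and put $x^{(k)}=\sum_{j=k}^TU_{j-k}(M)y_j$, with $x^{(T+1)}=0$. Then~\eqref{eq:duhamel} gives
\begin{equation}\label{eq:shift}
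x^{(k)}=\sum_{j=k}^TU_{j-k}(W)\big(y_j+\lambda\langle u,x^{(j+1)}\rangle u\big).
\end{equation}
Thus the coefficients of $x^{(k)}$ are those of $x^{(0)}$, shifted by $k$ places. The minimizer is also explicit in these coordinates.

\begin{lem}\label{lem:xstar}
Assume (a), (b) and $1-\Lambda s\ge d^{-c}$. Put $\mathbf s=(s^{j+1})_{j=0}^m$. Then $A\succeq\frac14d^{-3c}I$ and
\[
\|\xs-\Gamma(\vartheta\mathbf s,\mathbf s)\|\le\frac Cd\|\xs\|,\qquad
\vartheta=\frac{\sqrt{\tau_0}+O(\lambda\zeta d^c)}{1-\lambda s+O(\lambda\zeta d^c)} .
\]
\end{lem}
\begin{proof}
Let $R=(\gamma I-W)^{-1}$. By (a), $R^{-1}\succeq\frac12d^{-2c}I$. By~\eqref{eq:cheb}, $R$ is within $1/d$ of $\sum_{j\le m}s^{j+1}U_j(W)$ in operator norm. Since $\|\mathbf s\|\le d^c$, (b) gives $\langle u,Ru\rangle=s+O(\zeta d^c)$ and $\langle u,Rz\rangle=O(\zeta d^c)$. Hence
\[
A=R^{-1}-\lambda uu^\top\succeq(1-\lambda\langle u,Ru\rangle)R^{-1}\succeq\tfrac14d^{-3c}I .
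\]
Solving $A\xs=b$ gives $\xs=R(\vartheta u+z)$ with $\vartheta=(\sqrt{\tau_0}+\lambda\langle u,Rz\rangle)/(1-\lambda\langle u,Ru\rangle)$. Finally, $\|\vartheta u+z\|\le C\|\xs\|$ bounds the truncation error.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:structure} and~\ref{thm:quad}]
Work on the event of Proposition~\ref{prop:coords} for the normalized output.

For Theorem~\ref{thm:structure} we may assume $\|\xh\|=1$. Let $(\alpha,\beta)=\Gamma^\top\xh$, and set $x_K=\sum_{j\le T}\beta_jU_j(M)b\in\cK_T$. By~\eqref{eq:shift} with $y_j=\beta_jb$, we have $x_K=\Gamma(\alpha',\beta')$, where both sequences vanish for $j>T$, and for $j\le T$,
\[
\beta_j'=\beta_j,\qquad\alpha_j'=\sqrt{\tau_0}\beta_j+\lambda\langle u,x^{(j+1)}\rangle .
\]
Put $N=\|(\alpha',\beta')\|$. By~\eqref{eq:shift} and (b), $|\langle u,x^{(j+1)}\rangle-\alpha'_{j+1}|\le\zeta N$. Comparing with (c),
\[
|\alpha_j-\alpha_j'|\le\lambda|\alpha_{j+1}-\alpha'_{j+1}|+C\zeta(1+N)\qquad(j\le T).
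\]
Backward induction gives $\|(\alpha,\beta)-(\alpha',\beta')\|\le Cm^{3/2}\Lambda^T\zeta(1+N)$. The prefactor is $O(d^{-0.0023})$, so $N\le3$. Since $\Proj_\cT\xh=\Gamma(\Gamma^\top\Gamma)^{-1}(\alpha,\beta)$, we obtain, after undoing the normalization,
\begin{equation}\label{eq:structure}
\|\Proj_\cT\xh-x_K\|\le d^{-1/500}\|\xh\| .
\end{equation}

Next consider the objective. If $f_{A,b}(\xh)\ge0$ there is nothing to prove, because $0\in\cK_T$. Otherwise Lemma~\ref{lem:xstar} gives $\|\xh\|\le Cd^{3c}$. Since $Ax_K-b\in\cT$, convexity and~\eqref{eq:structure} yield
\[
f_{A,b}(\xh)\ge f_{A,b}(x_K)+\langle Ax_K-b,\ \Proj_\cT\xh-x_K\rangle\ge f_{A,b}(x_K)-Cd^{6c-1/500}.
\]

For the Euclidean error we may likewise assume $\|\xh\|\le2\|\xs\|$. Then~\eqref{eq:structure} and Lemma~\ref{lem:xstar} give
\[
\|\xh-\xs\|\ge\|\Proj_\cT(\xh-\xs)\|\ge\|x_K-\xs\|-Cd^{-1/500}\|\xs\| .
\]
Every element of $\cK_T$ is the image under $\Gamma$ of a vector supported on $j\le T$. The part of $(\vartheta\mathbf s,\mathbf s)$ with $j>T$ has relative norm $s^{T+1}+O(1/d)$. By (b), $\operatorname{dist}(\xs,\cK_T)\ge(s^{T+1}-C\zeta)\|\xs\|$.
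\end{proof}

\subsection{Linearly Many Queries}

For Gaussian noise, $\sqrt{\tau_0}b-Bu$ is essentially the normalized gradient of the log-posterior at $u$. It is therefore nearly orthogonal to every vector that can be computed from $(M,b)$. For other noise this remains true of vectors computed with few queries.

\begin{prop}[Gaussian Stationarity]\label{prop:stat}
In the setting of Theorem~\ref{thm:plant}, for every $\epsilon>0$ there is $c'>0$ such that, uniformly over algorithms with at most $c'd$ queries and output $\|\widehat y\|\le1$,
\[
\Pr\big[|\langle\widehat y,\sqrt{\tau_0}b-Bu\rangle|>\epsilon\big]\to0 .
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:plant}]
Suppose that $\tau_0>0$. Queries to $A$ and to $M$ are equivalent, so we may take $\gamma=(1+\tau_0+\lambda^2)/\lambda$, enlarging $K$ if necessary. Then $B=\lambda A$ and $s<\min\{\lambda,1/\lambda\}$. Apply Lemma~\ref{lem:xstar} with a slightly smaller shift. It shows that, with probability tending to one, the spectrum of $B$ lies in a fixed compact subinterval of $(0,\infty)$.

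On that interval $1/x$ is uniformly approximable by polynomials. So $B^{-1}\uh$ can be computed to any fixed accuracy with $O(1)$ further queries. We have
\[
\langle\uh,\bar u-u\rangle=\langle B^{-1}\uh,\ \sqrt{\tau_0}b-Bu\rangle .
\]
Proposition~\ref{prop:stat}, applied to a rescaling of this approximation, proves the second assertion.

Our choice of $\gamma$ means that $\tau_0=(1-\lambda s)(\lambda/s-1)$. Hence Lemma~\ref{lem:xstar} gives, in probability,
\[
\|\bar u\|^2\to\frac{\tau_0}{\lambda^2}\cdot\frac{s^2}{1-s^2}\Big(1+\frac{\tau_0}{(1-\lambda s)^2}\Big)=1-\frac s\lambda .
\]
This number is positive and solves the equation defining $q_\star$, which has only one positive root. The first assertion follows by Cauchy--Schwarz, after decreasing $\epsilon$.

Finally, an algorithm for $\tau_0=0$ can be run when $\tau_0>0$ by discarding $b$ and drawing a fresh one. Let $\tau_0\downarrow0$ and use the continuity of $q_\star$.
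\end{proof}

\section{Comparison with Gaussian Noise: Proof of Proposition~\ref{prop:compare}}\label{sec:compare}

Write $\psi(t)=\log\int e^{tx}\mu(x)\,dx$ and $\mu_t(x)=e^{tx-\psi(t)}\mu(x)$. For $|t|\le1$, the tail assumption gives
\begin{equation}\label{eq:psi}
\psi(t)=t^2/2+O(|t|^3),\qquad\psi''(t)=1+O(|t|),\qquad\textstyle\int|x|^3\mu_t\le C .
\end{equation}

\subsection{The Likelihood of a Transcript}

By orthogonalizing and padding, we may assume that a deterministic algorithm makes exactly $T$ orthonormal queries. Let $V$ be their span, let $P$ be the projection onto $V$, and put $P^\perp=I-P$. The transcript determines $V$ and
\[
y=\Pi Z:=Z-P^\perp ZP^\perp .
\]
The map $\Pi=\Pi_V$ is the orthogonal projection onto a subspace $F_V\subseteq\Sym$ of dimension $n\le Td$. For every $\Delta\in\Sym$,
\begin{equation}\label{eq:Pi}
P\,(\Pi\Delta)=P\Delta,\qquad|\Pi\Delta|^2\le\|P\Delta\|_{\mathrm F}^2\le T\|\Delta\|_\op^2 .
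\end{equation}
In particular, $|\Pi E_{\{i,j\}}|^2\le P_{ii}+P_{jj}$. For a density $\varphi$ on $\Sym$, define its marginal on $F_V$ by $\varphi_V(y)=\int_{F_V^\perp}\varphi(y+y')\,dy'$.

\begin{lem}\label{lem:likelihood}
There is a measure $\omega$ on transcripts, depending only on the algorithm, such that $\Pr_Z(\cE)=\int_\cE\varphi_V(y)\,d\omega$ whenever $Z$ has density $\varphi$.
\end{lem}
\begin{proof}
Run the algorithm on $G$, whose density we denote by $\mathfrak g$. Given the past, each new answer reveals the projection of the unexplored part of $G$ onto a fixed subspace. By induction, $G-\Pi G$ is standard Gaussian in $F_V^\perp$ given the transcript. Hence
\[
\Pr_Z(\cE)=\E\big[\mathbf 1_\cE\,\varphi(G)/\mathfrak g(G)\big]=\E\big[\mathbf 1_\cE\,\varphi_V(y)/\mathfrak g_V(y)\big].
\]
Take $d\omega=d\Pr_G/\mathfrak g_V(y)$.
\end{proof}

\begin{lem}[Shifts]\label{lem:shifts}
Let $T\le d$, let $Z$ have an $L$-regular density, and fix $\Delta\in\Sym$. Then
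\[
\Pr_Z(\cE)^2\le\exp\Big(L\sup_{\dim V=T}|\Pi_V\Delta|^2\Big)\,\Pr_{Z+\Delta}(\cE).
\]
\end{lem}
\begin{proof}
Regularity gives $\varphi(x)\le e^{L|a|^2/2}\sqrt{\varphi(x+a)\varphi(x-a)}$. Integrating over $F_V^\perp$ and using Cauchy--Schwarz,
\begin{equation}\label{eq:midpoint}
\varphi_V(y)\le e^{L|a|^2/2}\sqrt{\varphi_V(y+a)\varphi_V(y-a)}\qquad(a\in F_V).
\end{equation}
Take $a=\Pi\Delta$, integrate over $\cE$ against $\omega$, and use Cauchy--Schwarz again. The two resulting integrals are $\Pr_{Z+\Delta}(\cE)$ and $\Pr_{Z-\Delta}(\cE)\le1$.
\end{proof}

For the rest of this section, $T\le d^{0.001}$.

\begin{lem}[Adding Gaussian Noise]\label{lem:noise}
For some $\varsigma\in[1,1+d^{-0.01}]$, we have $\Pr_X(\cE)\le e^{d^{0.987}/2}\,\Pr_{\varsigma(X+\sigma G)}(\cE)$.
\end{lem}
\begin{proof}
Let $\varphi$ be the density of $X$, and let $g$ be standard Gaussian in $F_V$. By Lemma~\ref{lem:likelihood}, it suffices to compare marginals pointwise.

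If $\mu$ is $d^c$-regular, take $\varsigma=1$. The symmetry of $g$, \eqref{eq:midpoint} and Jensen's inequality give
\[
\E\,\varphi_V(y+\sigma g)\ge\varphi_V(y)\,\E\,e^{-d^c\sigma^2|g|^2/2}\ge\varphi_V(y)\,e^{-d^c\sigma^2n/2},
\]
and $d^c\sigma^2n\le d^{0.972}$.

If $\mu$ is log-concave, so is $\varphi_V$, by Pr\'ekopa's theorem. Also $\varphi_V\le C^n$. Indeed, a log-concave density of variance one is at most $1$, and every $n$-dimensional marginal of a product of such densities is at most $C^n$~\cite[Theorem 1.1]{RV}.

We also need a lower bound at points $y'\in F_V$ whose coordinates are all sufficiently small. By~\eqref{eq:psi}, we can tilt the coordinates of $X$ separately to obtain $X'$ with mean $y'$, covariance at most $2I$, and $\mathrm{KL}(X'\|X)\le C|y'|^2$. Write $\mathrm{Ent}$ for differential entropy. Jensen's inequality, data processing and the Gaussian entropy bound give
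\[
\log\varphi_V(y')\ge\E\log\varphi_V(\Pi X')=-\mathrm{KL}(\Pi X'\|\Pi X)-\mathrm{Ent}(\Pi X')\ge-C|y'|^2-Cn .
\]
It follows that $\varphi_V(g/\log d)\ge e^{-Cn}$ with probability at least $1/2$.

Put $r=\sigma\log d$ and $\varsigma=1/(1-r)$. By log-concavity, the marginal of $\varsigma(X+\sigma G)$ at $y$ is
\begin{align*}
(1-r)^n\,\E\,\varphi_V\big((1-r)y+\sigma g\big)
&\ge(1-r)^n\varphi_V(y)^{1-r}\,\E\,\varphi_V(g/\log d)^r\\
&\ge\tfrac12e^{-Crn}\varphi_V(y).
\end{align*}
Finally, $rn\le d^{0.986}\log d$.
\end{proof}

\subsection{A Pointwise Bound on Delocalized Marginals}

\begin{lem}\label{lem:local}
Fix $V$ and $H$, and write $Q=Q_H$. Let $p$ and $p_0$ be the continuous densities of $\Pi(QXQ+\sigma G)$ and $\Pi(QG'Q+\sigma G)$ on $F_V$. Suppose that $w\in F_V$ and that
\begin{equation}\label{eq:deloc}
|w|^2\le d^{1.01},\qquad P_{ii}\le d^{-0.9}\ \text{ and }\ \|Pwe_i\|\le d^{0.3}\quad\text{for all }i\notin H .
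\end{equation}
Then $p(w)\le e^{Cd^{0.95}}p_0(w)$.
\end{lem}
\begin{proof}
Call a pair $e=\{i,j\}$ \emph{light} if $i,j\notin H$. Both random vectors have the covariance operator $\Sigma\theta=\Pi(Q\theta Q)+\sigma^2\theta$ on $F_V$, and $\Sigma\succeq\sigma^2I$. Let $\theta=\Sigma^{-1}w$. Then $|\theta|\le d^{0.535}$ and $\|\theta\|_\op\le\sqrt2|\theta|$.

\textbf{Step 1: the light coordinates of $\theta$ are small.} For $i\notin H$, the equation $\Sigma\theta=w$ and~\eqref{eq:Pi} give $P(Q+\sigma^2I)\theta e_i=Pwe_i$. Since $P^\perp\theta P^\perp=0$, we can split $\theta e_i=P\theta e_i+P^\perp\theta Pe_i$. Since $P(Q+\sigma^2I)P\succeq\sigma^2P$, we get
\[
\sigma^2\|P\theta e_i\|\le\|Pwe_i\|+\|\theta\|_\op\sqrt{P_{ii}}\le2d^{0.3}.
\]
Now use $\theta=P\theta+\theta P-P\theta P$. For every light $e$,
\[
|\theta_e|\le2d^{-0.45}\cdot2d^{0.33}+d^{-0.9}\|\theta\|_\op\le5d^{-0.12}=:\delta .
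\]

\textbf{Step 2: tilting.} Let $p_\theta$ be the probability density proportional to $e^{\langle\theta,\cdot\rangle}p$. By~\eqref{eq:psi},
\begin{align}
p(w)&=p_\theta(w)\exp\Big(-\langle\theta,w\rangle+\sum_{e\text{ light}}\psi(\theta_e)+\tfrac12\sigma^2|\theta|^2\Big)\notag\\
&\le p_\theta(w)\exp\big(-\tfrac12\langle w,\Sigma^{-1}w\rangle+C\delta|\theta|^2\big).\label{eq:tilt}
\end{align}
Under the tilt, the coordinates of $QXQ+\sigma G$ remain independent. Let $\Phi_e$ be the modulus of the characteristic function of coordinate $e$. Put $a_e=1+\sigma^2$ for light $e$, and $a_e=\sigma^2$ otherwise.

If $e$ is not light, then $\Phi_e(r)=e^{-a_er^2/2}$. If $e$ is light, then $\Phi_e(r)\le e^{-\sigma^2r^2/2}$ for all $r$. In that case a Taylor expansion and~\eqref{eq:psi} also give $\Phi_e(r)\le e^{-(1-C\delta)a_er^2/2}$ for $|r|\le\delta$.

\textbf{Step 3: the height of $p_\theta$.} The geometric Brascamp--Lieb inequality~\cite{Ball} states the following. If unit vectors $\xi_e\in\R^n$ and weights $c_e>0$ satisfy $\sum c_e\xi_e\xi_e^\top=I$, then for nonnegative integrable functions $\phi_e$,
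\[
\int\prod_e\phi_e(\langle\xi_e,t\rangle)^{c_e}\,dt\le\prod_e\Big(\int\phi_e\Big)^{c_e}.
\]
Define $\sqrt{c_e}\,\xi_e=\sqrt{a_e}\,\Sigma^{-1/2}\Pi E_e$, omitting pairs with $\Pi E_e=0$. These vectors satisfy the hypothesis, and $\sum c_e=n$. Take $\phi_e(r)=\Phi_e(r\sqrt{c_e/a_e})^{1/c_e}$. Fourier inversion and a linear change of variables give
\[
p_\theta(w)\le(2\pi)^{-n}\int_{F_V}\prod_e\Phi_e(t_e)\,dt\le(2\pi)^{-n}(\det\Sigma)^{-1/2}\prod_e\Big(\int\phi_e\Big)^{c_e}.
\]

If $e$ is not light, $\int\phi_e=\sqrt{2\pi}$. If $e$ is light, then $c_e/a_e\le\sigma^{-2}|\Pi E_e|^2\le2d^{-0.87}$. Thus $\phi_e(r)\le e^{-(1-C\delta)r^2/2}$ for $|r|\le d^{0.3}$, while $\phi_e(r)\le e^{-\sigma^2r^2/4}$ everywhere. Hence $\int\phi_e\le\sqrt{2\pi}(1+C\delta)$.

Substituting in~\eqref{eq:tilt} gives $p(w)\le p_0(w)\exp(C\delta(|\theta|^2+n))$, and $\delta(|\theta|^2+n)\le Cd^{0.95}$.
\end{proof}

\subsection{Concluding the Proof of Proposition~\ref{prop:compare}}

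An algorithm that queries $\varsigma Z$ can be viewed as one that queries $Z$. So after applying Lemma~\ref{lem:noise}, we may ignore $\varsigma$ and run the algorithm on $Z=X+\sigma G$. Put $S^H=Q_HXQ_H+\sigma G$. Let $\mathcal A_H$ be the event that~\eqref{eq:deloc} holds for the realized query space $V$, with $w=\Pi S^H$.

Outside an event of probability $e^{-d}$, we have $\|X\|_\op,\|G\|_\op\le C\sqrt d$~\cite[Corollary 4.4.8]{Ver}. We claim that $\mathcal A_H$ then holds for some $|H|\le d^{0.92}$. The bound on $|w|$ holds for every $H$, by~\eqref{eq:Pi}. Start with $H_0=\{i:P_{ii}>d^{-0.9}\}$, which has at most $d^{0.901}$ elements. While some $i\notin H$ has $\|PS^He_i\|>d^{0.3}$, add one such $i$ to $H$.

Suppose that $i$ is added to $H$ during the first $d^{0.42}$ steps. Then
\[
\|P(S^H-S^{H_0})e_i\|\le\|P(Q_{H_0}-Q_H)\|_{\mathrm F}\,\|X\|_\op\le Cd^{0.26},
\]
so $\|PS^{H_0}e_i\|\ge d^{0.3}/2$. But $\|PS^{H_0}\|_{\mathrm F}^2\le CTd$, so there are at most $Cd^{0.401}$ such indices. The procedure therefore stops within that many steps, which proves the claim.

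Now fix $H$ and condition on $X-Q_HXQ_H$. The event $\mathcal A_H$ becomes a set of transcripts, because $w=y-\Pi(X-Q_HXQ_H)$. By Lemma~\ref{lem:likelihood}, the conditional densities of the transcript under $Z$ and $Z^H$ are $p(w)$ and $p_0(w)$. Lemma~\ref{lem:local} therefore gives
\[
\Pr[\text{transcript}\in\cE,\ \mathcal A_H]\le e^{Cd^{0.95}}\,\Pr_{Z^H}(\cE).
\]
Sum over $H$, add $e^{-d}$, and multiply by the factor from Lemma~\ref{lem:noise}. \qed

\section{Chebyshev Coordinates: Proof of Proposition~\ref{prop:coords}}\label{sec:coords}

\subsection{Passing to a Gaussian Block}

Eigenvalue rigidity for Wigner matrices~\cite{EYY} implies that (a) holds with probability at least $1-d^{-3}$. Given such a $W$, each coordinate of $U_j(W)u$ and $U_j(W)z$, for $j\le m$, is a centered Gaussian of variance $O(m^2/d)$, by~\eqref{eq:cheb}. So, with probability at least $1-d^{-2}$, both (a) and the following hold:
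\begin{equation}\label{eq:flat}
\|u\|\le2,\qquad\|U_j(W)u\|_\infty,\ \|U_j(W)z\|_\infty\le d^{-0.49}\quad(j\le m).
\end{equation}

Fix the seed, and condition on $(u,z)$. Then $\Alg$ is a deterministic algorithm that queries $X$. Append $2m$ queries that compute the columns of $\Gamma$. The total is at most $3m\le d^{0.001}$. The event
\[
\cE=\{\text{\eqref{eq:flat} holds, and (b) or (c) fails}\}
\]
is a set of transcripts of this longer algorithm, so Proposition~\ref{prop:compare} applies to it.

Fix $|H|\le d^{0.92}$, and write $Q=Q_H$, $u'=Qu$, $z'=Qz$ and $b'=Qb$. We next remove the part of the spike that touches $H$. Let $\Delta=\lambda\sqrt d\,(u'u'^\top-uu^\top)$. If $\cE$ is nonempty, then~\eqref{eq:flat} gives
\[
|\Delta|^2\le\lambda^2d\,\|u\|^2\|u-u'\|^2\le Cd^{0.94}.
\]
The density of $Z^H$ is $\sigma^{-2}$-regular. Hence Lemma~\ref{lem:shifts} gives $\Pr_{Z^H}(\cE)^2\le e^{Cd^{0.97}}\Pr_{Z^H+\Delta}(\cE)$.

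There are at most $e^{d^{0.93}}$ sets $H$. After averaging over $(u,z)$ and using Jensen's inequality, it therefore suffices to prove that
\begin{equation}\label{eq:goal}
\E_{u,z}\,\Pr_{Z^H+\Delta}(\cE)\le e^{-d^{0.99}} .
\end{equation}

For the rest of the section we work in this last experiment. In it,
\[
W=(Z^H+\Delta)/\sqrt d,\qquad M=W+\lambda uu^\top=Z^H/\sqrt d+\lambda u'u'^\top .
\]
The block $W'=QWQ$ is a GOE matrix of dimension $d'=d-|H|$, with off-diagonal variance $v^2=(1+O(d^{-0.01}))/d$. The entries of $M$ and $b$ outside this block are independent of $(W',u',z')$. If we treat them as a seed, $\Alg$ becomes a $T$-query algorithm for $M'=W'+\lambda u'u'^\top$ and $b'$, with output $Q\xh$.

\subsection{The Gaussian Lower Bound}

The next lemma is the block Krylov reduction of~\cite{Chewi}. We follow the proof of~\cite[Lemma 4]{Shamir}, allowing $b'$ to depend on $M'$. By rotational invariance, we can write $(W',u',z')=(OW_0O^\top,Ou_0,Oz_0)$, where $(W_0,u_0,z_0)$ has the same law and $O$ is an independent Haar matrix. Define $M_0$ and $b_0$ accordingly.

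\begin{lem}\label{lem:block}
On an extended probability space there are i.i.d.\ vectors $g_1,\dots,g_{T+1}\sim\cN(0,I_{d'}/d)$, independent of $(W_0,u_0,z_0)$, such that
\[
O^\top Q\xh\in\spn\{M_0^jy:\ j\le T,\ y\in\{b_0,g_1,\dots,g_{T+1}\}\}.
\]
\end{lem}
\begin{proof}
Condition on $(W_0,u_0,z_0)$ and on the seed. Let $v_1,\dots,v_T$ be the queries to $M'$, and let $v_{T+1}=Q\xh$. We reveal $O$ successively on the spaces
\[
\cL_0=\spn\{b_0\},\qquad\cL_k=\cL_{k-1}+\spn\{O^\top v_k,\ M_0O^\top v_k\}.
\]
Each step reveals $O^\top v$ or $Ov$ for a vector $v$ that is already determined. So $O$ remains uniform among the orthogonal maps consistent with what has been revealed.

After stage $k-1$ the vector $v_k$ is determined. The component of $O^\top v_k$ orthogonal to $\cL_{k-1}$ is either zero or has a uniform direction in $\cL_{k-1}^\perp$. In the first case, draw $g_k$ afresh. In the second, give this direction an independent length of the appropriate $\chi$ distribution, and add an independent Gaussian vector in $\cL_{k-1}$. In either case $g_k\sim\cN(0,I_{d'}/d)$ given the past, and $O^\top v_k\in\cL_{k-1}+\R g_k$. By induction, $\cL_k$ lies in the span of the vectors $M_0^jy$ with $j\le k$ and $y\in\{b_0,g_1,\dots,g_k\}$.
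\end{proof}

\begin{lem}\label{lem:gram}
Let $\eta=d^{-1/300}$. Outside an event of probability $e^{-d^{0.993}}$, we have $\|W_0\|_\op\le2+\eta$, and the Gram matrix of
\[
\{U_j(W_0)y:\ j\le m,\ y\in\{u_0,z_0,g_1,\dots,g_{T+1}\}\}
\]
is within $Cm^4\eta$ of the identity in operator norm.
\end{lem}
\begin{proof}
Each of the $O(m^3)$ estimates below fails with probability at most $2e^{-d\eta^2/C}$. The bound on $\|W_0\|_\op$ is the usual Gaussian concentration of the norm. The inner products among $u_0,z_0,g_1,\dots,g_{T+1}$ are within $\eta$ of those of an orthonormal family.

Fix a unit vector $y$. In an orthonormal basis $\mathsf e_0=y,\mathsf e_1,\dots$, the matrix $W_0$ is tridiagonal, with diagonal entries $\cN(0,2v^2)$ and off-diagonal entries $v\chi_{d'-1},v\chi_{d'-2},\dots$~\cite{DE}. Let $D$ be the tridiagonal matrix with zero diagonal and unit off-diagonal entries. In the first $m+1$ rows, the entries of $W_0$ and $D$ differ by at most $\eta$.

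We have $U_j(D)\mathsf e_0=\mathsf e_j$ and $\|U_k(D)\|_\op\le k+1$. So~\eqref{eq:duhamel} and induction on $j$ give $\|U_j(W_0)y-\mathsf e_j\|\le6m^2\eta$ for $j\le m$. Thus
\[
\langle y,U_j(W_0)U_k(W_0)y\rangle=\mathbf 1_{j=k}+O(m^2\eta).
\]
Apply this to the normalized sums and differences of our vectors, which are independent of $W_0$. By polarization, each entry of the Gram matrix has error $O(m^2\eta)$. Its dimension is $O(m^2)$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:goal}]
Assume~\eqref{eq:flat}, the conclusion of Lemma~\ref{lem:gram}, and $\|Z^H\|_\op\le C\sqrt d$. The last bound fails with probability at most $e^{-d}$, and together with~\eqref{eq:flat} it gives $\|W\|_\op\le C$. We show that (b) and (c) follow.

Let $h_j=U_j(W)y$ with $y\in\{u,z\}$. By~\eqref{eq:flat}, $\|(I-Q)h_j\|\le d^{-0.03}$. Moreover,
\[
Qh_{j+1}=W'Qh_j-Qh_{j-1}+QW(I-Q)h_j .
\]
Solving this recurrence gives
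\[
Qh_j=U_j(W')Qy+\sum_{k<j}U_{j-1-k}(W')\,QW(I-Q)h_k .
\]
Let $\Gamma'$ be defined like $\Gamma$, using $(W',u',z')$. Since $\|U_k(W')\|_\op\le Cm$ for $k\le m$, we obtain $\|\Gamma-\Gamma'\|_\op\le Cm^{5/2}d^{-0.03}\le\eta$. As $m^4\eta=o(\zeta)$, Lemma~\ref{lem:gram} gives (b).

By Lemma~\ref{lem:block}, we can write $Q\xh=\sum_{j\le T}U_j(M')y_j$ with $y_j=\tilde\beta_jb'+\sum_i\tilde\gamma_{ij}Og_i$. Apply~\eqref{eq:shift} to $(W',u')$, and put
\[
\tilde\alpha_j=\sqrt{\tau_0}\tilde\beta_j+\lambda\langle u',x^{(j+1)}\rangle\qquad(j\le T).
\]
Set all coefficients with $j>T$ to zero. Then $(\tilde\alpha,\tilde\beta,\tilde\gamma)$ is the coefficient array of $Q\xh$ in the nearly orthonormal family of Lemma~\ref{lem:gram}, rotated by $O$. Its norm is therefore at most $2$. The array of $x^{(j+1)}$ is its shift by $j+1$ places. Consequently,
\[
\langle u',x^{(j+1)}\rangle=\tilde\alpha_{j+1}+O(m^4\eta),\qquad
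\|\Gamma^\top\xh-(\tilde\alpha,\tilde\beta)\|=O(m^4\eta).
\]
These two estimates give (c).
\end{proof}

\section{Lower Bound for Plant Estimation: Proof of Proposition~\ref{prop:stat}}\label{sec:plant}

In this section $\mu,\lambda,\tau_0$ are fixed, and constants may depend on them. Fix the seed; none of the estimates will depend on the algorithm. Put
\[
h=h(u)=\lambda\sqrt d\,uu^\top,\qquad Z=\sqrt d\,M=X+h,
\]
so that $|h|^2=\lambda^2d\|u\|^4/2$. For given $(M,b)$, define
\[
F(x)=\frac\lambda2x^\top Mx-\frac{\lambda^2}4\|x\|^4-\frac{1+\tau_0}2\|x\|^2+\sqrt{\tau_0}\langle b,x\rangle .
\]
Its gradient at the plant has two expressions:
\[
\nabla F(u)=\sqrt{\tau_0}b-Bu+\lambda^2(1-\|u\|^2)u=\lambda Wu+\sqrt{\tau_0}z-u .
\]
By the first, it suffices to bound $\langle\widehat y,\nabla F(u)\rangle$. By the second and sub-Gaussian tails, $\|\nabla F(u)\|_\infty\le C\sqrt{\log d/d}$ with probability tending to one.

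Let $y$ be $\widehat y$ with all coordinates of magnitude above $d^{-1/3}$ set to zero. Then $\|\widehat y-y\|_1\le d^{1/3}$, so we may replace $\widehat y$ by $y$. Let the algorithm also query $y$, and let $T$ count this query. Given $(u,b)$, the event
\[
\cE=\big\{\langle y,\nabla F(u)\rangle\ge\epsilon/2,\ \ \|u\|\le2,\ \ \|u\|_\infty\le d^{-1/3},\ \ |y^\top My|\le3+4\lambda\big\}
\]
is then a set of transcripts. Its last three conditions hold with probability tending to one. Since we can also replace $\widehat y$ by $-\widehat y$, it suffices to prove that $\Pr(\cE)\to0$.

\subsection{The Tilted Experiment}

Let $\Pr_2$ be the law under which $(u,b)$ is unchanged and, given $(u,b)$, the coordinates $Z_e$ are independent with densities $\mu_{h_e}$.

\begin{lem}\label{lem:tilted}
There is $c_1=c_1(\epsilon,\lambda,\tau_0)>0$ such that $\Pr_2(\cE)\le e^{-c_1d}$ for large $d$, whatever the number of queries.
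\end{lem}
\begin{proof}
Let $\pi(x,b,Z)$ be the joint density of $(u,b,Z)$. Suppose that $\|x\|\le3$ and $\|x\|_\infty\le2d^{-1/3}$. Then $\max_e|h_e(x)|\le Cd^{-1/6}$, and~\eqref{eq:psi} gives $\sum_e\psi(h_e(x))=\lambda^2d\|x\|^4/4+O(d^{5/6})$. Also $\langle h(x),Z\rangle=\lambda d\,x^\top Mx/2$. So for such $x$,
\[
\log\pi(x,b,Z)=dF(x)+O(d^{5/6})+(\text{a function of }b\text{ and }Z).
\]
On $\cE$, Taylor's theorem gives $F(u+ty)\ge F(u)+t\epsilon/2-Ct^2$ for $0\le t\le1$. For a small fixed $t$, it follows that $\pi(u,b,Z)\le e^{-c_1d}\pi(u+ty,b,Z)$ on $\cE$. The vector $y$ depends only on $(b,Z)$. Integrating first over $u$, we see that the right side has total integral $e^{-c_1d}$.
\end{proof}

\subsection{From Shifts to Tilts}

The following lemma approximates a tilt by a random shift with the same mean. The shift depends only on a noisy copy of the entry, so the entry still has a regular density once the shift is known. The proof is in Appendix~\ref{app:stein}.

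\begin{lem}\label{lem:stein}
Let $X_0\sim\mu$ and $G_0\sim\cN(0,1)$ be independent. For every $\eta>0$ there are $\sigma_0,t_0>0$ and a bounded function $\phi$, with $\E\,\phi(X_0+\sigma_0G_0)=1$, such that the density $\nu_t$ of $X_0+t\phi(X_0+\sigma_0G_0)$ satisfies
\[
\int\nu_t^2/\mu_t\le1+\eta t^2\qquad(|t|\le t_0).
\]
\end{lem}

Choose $\eta$ so that $\eta(\frac12+2\lambda^2)\le c_1/8$, and take $\phi,\sigma_0,t_0$ from the lemma. Let $Y=X+\sigma_0G$, and define $\Delta\in\Sym$ by
\[
\Delta_e=(\phi(Y_e)-1)h_e .
\]
Let $\Pr_1$ be the experiment in which $Z=X+h+\Delta$.

\textbf{Comparing $\Pr_1$ with $\Pr_2$.} Under $\Pr_1$, given $(u,b)$, the coordinates $Z_e$ are independent with densities $\nu_{h_e}$. On $\cE$ we have $\max_e|h_e|\le t_0$ and $|h|^2\le8\lambda^2d$. By Cauchy--Schwarz and Lemma~\ref{lem:stein},
\begin{equation}\label{eq:P1P2}
\Pr_1(\cE)^2\le e^{8\eta\lambda^2d}\,\Pr_2(\cE).
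\end{equation}

\textbf{Comparing $\Pr$ with $\Pr_1$.} We have $\Delta=\lambda\sqrt d\operatorname{diag}(u)\,\Theta\operatorname{diag}(u)$, where the symmetric matrix $\Theta$ has independent, bounded, centered entries $\phi(Y_e)-1$. Thus $\|\Theta\|_\op\le C_\phi\sqrt d$ with probability tending to one.

Let $\tilde u$ be $u$ with all coordinates of magnitude above $R/\sqrt d$ set to zero, and let $\tilde\Delta$ be the corresponding matrix. Then
\[
\|\tilde\Delta\|_\op\le C_\phi R^2,\qquad|\Delta-\tilde\Delta|^2\le C_\phi d\,\|u\|^2\|u-\tilde u\|^2 .
\]
By~\eqref{eq:Pi} and the law of large numbers, with probability tending to one,
\[
\sup_{\dim V=T}|\Pi_V\Delta|^2\le C_\phi\big(R^4T+d\,\E[G_0^2\mathbf 1_{|G_0|>R}]\big).
\]
Put $L'=L+\sigma_0^{-2}$. Choose $R$ large and then $c'$ small, so that the right side is at most $\eta d/L'$ whenever $T\le c'd+1$.

Given $(u,b,Y)$, the matrix $\Delta$ is fixed, and $X+h$ has an $L'$-regular density. Apply Lemma~\ref{lem:shifts} conditionally, and average using Jensen's inequality. This gives
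\[
\Pr(\cE)\le o(1)+e^{\eta d/2}\,\Pr_1(\cE)^{1/2}.
\]
By~\eqref{eq:P1P2} and Lemma~\ref{lem:tilted},
\[
\Pr(\cE)\le o(1)+e^{\eta(1/2+2\lambda^2)d}\,e^{-c_1d/4}\le o(1)+e^{-c_1d/8}.
\]
This proves Proposition~\ref{prop:stat}. \qed

\appendix

\section{Proof of Lemma~\ref{lem:stein}}\label{app:stein}

\textbf{The score grows at most linearly.} Regularity gives $\mu(x)e^{-La^2/2}\le\frac12(\mu(x+a)+\mu(x-a))$. Integrating over $a$ shows that $\mu$ is bounded. So the convex function $\ell(x)=\log\mu(x)+Lx^2/2$ is bounded above by a quadratic, and below by an affine function. Difference quotients with step $1+|x|$ then bound its one-sided derivatives by $C(1+|x|)$. Hence $\log\mu$ is locally Lipschitz, and $\rho=-\mu'/\mu$ satisfies $|\rho(x)|\le C(1+|x|)$ almost everywhere.

\textbf{Choice of $\phi$.} Write $\mathcal D\phi=\phi\rho-\phi'=-(\phi\mu)'/\mu$. Suppose that $w\in L^2(\mu)$ is orthogonal to $\mathcal D\phi$ for all $\phi\in C_c^\infty$. By mollification, $\int w\,(\phi\mu)'=0$ for every compactly supported Lipschitz $\phi$. Every test function has the form $\phi\mu$ for such a $\phi$, so $w$ is constant. The function $x$ is orthogonal to constants. It therefore lies in the $L^2(\mu)$-closure of $\mathcal D(C_c^\infty)$.

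For $\phi\in C_c^\infty$, put $\bar\phi(x)=\E\,\phi(x+\sigma_0G_0)$. As $\sigma_0\to0$, we have $\bar\phi\to\phi$ and $\bar\phi'\to\phi'$ uniformly. So we can make $\|\mathcal D\bar\phi-x\|_{L^2(\mu)}$ arbitrarily small. Then $\int\bar\phi\,\mu=\int x\,(\mathcal D\bar\phi)\,\mu$ is arbitrarily close to $1$. After rescaling $\phi$, we may assume that
\[
\int\bar\phi\,\mu=1,\qquad\|\mathcal D\bar\phi-x\|^2_{L^2(\mu)}\le\eta/2 .
\]

\textbf{Expansion in $t$.} Write $\Phi=\phi(x+\sigma_0G_0)$. A change of variables in the joint density of $(X_0,X_0+\sigma_0G_0)$ gives
\[
\frac{\nu_t(x)}{\mu(x)}=\E\Big[\frac{\mu(x-t\Phi)}{\mu(x)}\exp\Big(-\frac{t\Phi G_0}{\sigma_0}-\frac{t^2\Phi^2}{2\sigma_0^2}\Big)\Big].
\]
Since $\E[\Phi G_0]/\sigma_0=\bar\phi'(x)$, we get $(\nu_t/\mu-1)/t\to\mathcal D\bar\phi$ almost everywhere as $t\to0$. Also $(\mu_t/\mu-1)/t\to x$. For $|t|\le1$, both quotients and the ratio $\mu/\mu_t$ are bounded by $C'e^{C'|x|}$, where $C'$ depends on $\mu,\phi,\sigma_0$. Since $\mu$ is sub-Gaussian, dominated convergence yields
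\[
\frac1{t^2}\Big(\int\frac{\nu_t^2}{\mu_t}-1\Big)=\int\frac{(\nu_t-\mu_t)^2}{t^2\mu_t}\ \longrightarrow\ \|\mathcal D\bar\phi-x\|_{L^2(\mu)}^2\le\eta/2 .
\]
The lemma follows for $t_0$ small enough. \qed

\section{Upper Bounds: Proof of Corollary~\ref{cor:gap} and Remark~\ref{rem:need}}\label{app:upper}

\textbf{Transformed PCA.} The lower bound in Corollary~\ref{cor:gap} is Theorem~\ref{thm:plant} with $q_\star=0$. The upper bound is the argument of~\cite{PWBM}, which we check under our hypotheses. Approximate $\rho/\sqrt J$ in $L^2(\mu)$ by a smooth function $\phi$ that is constant outside a compact set, with $\E\phi(X_0)=0$ and $\E\phi(X_0)^2=1$. Since $\E\phi'(X_0)=\E[\phi\rho(X_0)]$, we can ensure that $\lambda':=\lambda\,\E\phi'(X_0)>1$. Apply $\phi$ to the coordinates of $\sqrt dM$:
\[
\phi(X_e+h_e)=\phi(X_e)+(\E\phi')h_e+(\phi'(X_e)-\E\phi')h_e+O(h_e^2).
\]
With probability tending to one, the third term forms a matrix of operator norm $O(\log d)$, and the fourth forms one of Frobenius norm $O(\log^2d)$. After division by $\sqrt d$, we therefore have a Wigner matrix plus $\lambda'uu^\top$, up to $o(1)$ in operator norm. By~\cite{BGN}, its top eigenvalue separates from the bulk, and the squared overlap of its top eigenvector with $u$ tends to $1-\lambda'^{-2}>0$.

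\textbf{Atomic entries.} Let $d\ge3$, and query the two columns of a Gaussian matrix $N\in\R^{d\times2}$. There are countably many candidates $W_1$ for $W$. If $\lambda=0$, then almost surely only $W_1=W$ satisfies $(M-W_1)N=0$.

Suppose that $\lambda>0$ and $W_1\ne W$. If $W-W_1+\lambda uu^\top$ had rank at most one, then $W-W_1$ would have rank at most two and would contain $u$ in its range. This has probability zero. So almost surely $W$ is the only candidate for which $(M-W_1)N$ has rank at most one. Finally, if $v$ is a column of $N$ and $w=(M-W)v$, then $\lambda uu^\top=ww^\top/\langle w,v\rangle$.

\textbf{Uniform entries.} Let $\mu$ be uniform on $[-\sqrt3,\sqrt3]$, and query $e_1,\dots,e_k$ with $k=\lceil\sqrt d\log^2d\rceil$. Join $i\le k$ to $j>k$ when $\sqrt d\,|M_{ij}|>\sqrt3$. Each edge reveals the sign of $u_iu_j$. Given $u$, the edges are independent. Among the indices with $|u_i|\ge d^{-1/2}$, which form a constant fraction of each side, every edge has probability at least $\lambda/\sqrt{12d}$. These indices therefore induce a connected graph with probability tending to one.

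The largest component thus has $\Omega(d)$ vertices. On it, the signs of $u$ are known up to a global sign. With probability tending to one, every set containing a fixed fraction of the indices satisfies $\sum|u_i|=\Omega(\sqrt d)$. So the normalized sign vector has overlap bounded away from zero, for every fixed $\lambda>0$.

\end{document}
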